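\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\sel}{sel}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}}

\title{A Simple Spiking Neural Network for the Approximate Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hitron, Musco and Parter showed that a spiking neural network can maintain an $\epsilon$-approximate median of a stream of at most $m$ insertions from a universe of size $n$, using $\widetilde{O}(1/\epsilon)$ auxiliary neurons and polylogarithmically many rounds per operation. Their network is randomized, and it runs a carefully timed binary search over a hierarchy of neural Count-Min sketches.

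We give a short, self-contained proof of this theorem. The network is deterministic, has $O(\epsilon^{-1}\log^2 m\log^2 n)$ auxiliary neurons, and reads each operation for a fixed number $T=O(\log n)$ of rounds. The proof rests on two observations. First, a buffer that evicts its largest item, then its second largest, and so on, emits a sorted sequence, whatever items fill the vacated places. Hence one selection circuit can both update and query a Munro--Paterson summary. Second, a circuit closed into a ring of $T$ layers applies a $T$-round input exactly once, so the network needs no timers or resets. Two short final sections treat the linear sketching theorem and the reduction from networks to non-uniform streaming algorithms from the same paper.
\end{abstract}

\section{Introduction}
A neural network that observes a long sequence of inputs can remember only a summary of it. The theory of streaming algorithms tells us which summaries fit in a small memory, but a small network faces two further constraints. Its neurons must hold the program as well as the data, and they keep running while an input is displayed, so one item may be counted many times. This note shows that, for the approximate median, both constraints can be met with very little machinery.

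\paragraph{Spiking networks on data-streams.}
A spiking neural network (SNN) is a weighted directed graph of threshold units that fire in synchronous rounds. Each operation is displayed on the input neurons for a number of rounds called the \emph{persistence time}, and space is measured by the number of auxiliary neurons. Hitron, Musco and Parter \cite{HMP20} related this model to streaming in both directions. The result that they single out as their main algorithmic one is the following \cite[Theorem 7]{HMP20}. For streams of at most $m$ insertions from a universe of size $n$, there is an SNN with $O(\epsilon^{-1}\,\mathrm{poly}(\log m,\log n,\log 1/\delta))$ auxiliary neurons and persistence time $\mathrm{poly}(\log m,\log n,\log 1/\delta)$ that, when queried after $t$ insertions, returns a stream element of rank $t/2\pm\epsilon t$ with probability $1-\delta$.

\paragraph{The known proof.}
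The only proof that we are aware of is the original one, which implements the algorithm of Cormode and Muthukrishnan \cite{CM05}. It builds hash functions from a potential-encoding module, and combines them with neural counters and minimum networks into a Count-Min sketch. It then keeps one sketch for each level of dyadic intervals, and searches over the levels under the control of a timing chain. A second family of sketches handles repeated items and ensures that the answer occurs in the stream.

\begin{question}
Can the median network be built from one elementary module, with no hashing and no synchronization mechanism?
\end{question}

\subsection{Our Results}
We answer this question positively.

\begin{theorem}[Approximate Median]\label{thm:median}
For all integers $n,m\ge2$ and every $\epsilon\in(0,1)$, there is a deterministic SNN with $O(\epsilon^{-1}\log^2m\log^2n)$ auxiliary neurons and persistence time $4\lceil\log n\rceil+7$ with the following guarantee. At the end of every insertion or query, if $t$ items have been inserted and $1\le t\le m$, its $\lceil\log n\rceil$ output neurons encode a stream element that has a rank in
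\[
\big[\,\lceil t/2\rceil-\epsilon t,\ \lceil t/2\rceil\,\big].
\]
The edge weights are integers of absolute value at most $\max\{n,m\}$.
\end{theorem}

This interval lies inside the window $t/2\pm\epsilon t$ whenever that window contains an integer, that is, whenever the requirement can be met at all. Theorem~\ref{thm:median} therefore gives the theorem of \cite{HMP20} for every $\delta$, and the network never fails. The size of the original construction has a factor $\log\log n\cdot\log(\log n/\delta)$ in place of one of our factors $\log m$, so neither size is smaller for all parameters.

\paragraph{Techniques and earlier work.}
Our summary is a hierarchy of buffers, each passing half of its items to the next. This structure and its error accounting are due to Munro and Paterson \cite{MP80} and to Manku, Rajagopalan and Lindsay \cite{MRL98}; see also \cite{KLL16}. Those algorithms sort or merge whole buffers, so a direct neural implementation would call for a sorting or merging network. The closest algorithm to ours is the sweep-compactor of Ivkin et al.\ \cite{ILLKB19}, which compresses one pair at a time by moving a stored threshold value through a sorted buffer. Replacement selection \cite[Section 5.4.1]{Knu98} produces sorted runs in a similar way. We sweep by \emph{rank} instead of by value. As a result the buffers can stay unsorted, and the entire schedule can be read off the bits of the stream length.

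Simulating a finite-state machine by threshold units is classical \cite{Min67}. The ring that we use is the $c$-slow transformation from circuit design \cite{LS91}, which interleaves $c$ independent runs of one machine. Our observation is that taking $c$ equal to the persistence time removes the need for synchronization.

\paragraph{The two general theorems.}
Sections~\ref{sec:linear} and~\ref{sec:reverse} give short proofs of the linear sketching theorem and of the reduction from SNNs to streaming \cite[Theorems 3 and 9]{HMP20}. The first is another application of the ring. The second is Newman's standard sampling argument \cite{New91}, for which we claim no novelty. Neither is used for Theorem~\ref{thm:median}. We do not revisit the distinct elements and Count-Min networks of \cite{HMP20}.

\subsection{Preliminaries}
\paragraph{Spiking neural networks.}
We use the model of \cite{HMP20}. There are input, output and auxiliary neurons, with edge weights $w(v,v')$ and biases $b(v)$. In a deterministic network, a non-input neuron $v'$ fires in round $\tau$ iff the sum of $w(v,v')$ over the neurons $v$ that fired in round $\tau-1$ is at least $b(v')$. Every neuron must be \emph{excitatory} (no negative outgoing weight) or \emph{inhibitory} (no positive outgoing weight). In our constructions, all non-input neurons are silent in round $0$.

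\paragraph{Presenting a stream.}
We number the universe $0,\ldots,n-1$. For the median there is one input neuron per item, which fires to insert that item, and one more, which fires to make a query. With persistence time $T$, each operation is presented for $T$ consecutive rounds, and the output is read in binary in the last of them. Any number of idle rounds, possibly none, may separate two operations. (Longer presentations are treated at the end of Section~\ref{sec:median}.)

\paragraph{Ranks and selection.}
The \emph{ranks} of a stream element are the positions, counted from $1$, that its copies occupy when the stream is sorted in non-decreasing order. For a multiset $M$ of integers, let $M_{\ge y}$ be the number of its members that are at least $y$. For $0\le p<|M|$, let $\sel(M,p)$ be the $(p+1)$-st largest member of $M$. Thus
\begin{equation}\label{eq:sel}
\sel(M,p)\ge y\quad\Longleftrightarrow\quad M_{\ge y}>p .
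\end{equation}

\paragraph{Threshold circuits.}
We write $[P]$ for the indicator of $P$. A threshold circuit is an acyclic circuit of gates $[\sum_i w_iv_i\ge b]$ with integer $w_i$ and $b$. Its size is the number of nodes (inputs and gates). One gate can compare two binary numbers, or compute an AND or an OR of any number of possibly negated bits. Logarithms are in base $2$.

\subsection{Basic Tools}
\paragraph{Closing a circuit into a ring.}
The first tool contains all of our reasoning about rounds. Suppose that every operation has a \emph{code} $u$, each bit of which is the OR of a fixed set of input neurons. An idle round then has code $0$.

\begin{lemma}[Ring]\label{lem:ring}
Let a threshold circuit of size $G$ and depth at most $D$ map a state $q$ and a code $u$ to a new state $F(q,u)$ and an answer $H(q,u)$. Assume that $F(q,0)=q$ for all $q$ and that $H(0,0)=0$. Then there is a deterministic SNN with persistence time $T=D+2$ and $O(GT)$ auxiliary neurons that, given operations with codes $u_1,u_2,\ldots$, outputs $H(q_{j-1},u_j)$ at the end of operation $j$, where $q_0=0$ and $q_j=F(q_{j-1},u_j)$. Up to sign, each edge weight is $1$ or a weight of the circuit.
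\end{lemma}

\begin{proof}
First negate every gate that equals $1$ on the all-zero input. The negation of a threshold gate $g$ is a threshold gate $g'$, and the gates that read $g$ can read $1-g'$ instead. By the assumptions, no output is negated. Now every gate returns $0$ when all of its inputs are $0$.

\emph{The network.} There are layers $0,\ldots,T-1$. A node of depth $d$ gets one neuron in each of the layers $d,\ldots,T-1$, and each of these after the first copies the preceding one. For a gate, the first neuron evaluates the gate on layer $d-1$. In layer $0$, the neurons of $u$ compute their ORs of input neurons, and the neurons of $q$ copy the neurons of $F$ in layer $T-1$. The output neurons are those of $H$ in layer $D$.

Input neurons have only positive outgoing weights. Give every other neuron an inhibitory twin with the same bias and incoming edges, and let its negative edges leave from the twin. A neuron and its twin always fire together, so the dynamics are unchanged and the sign restriction holds.

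\emph{Correctness.} A silent network with idle inputs stays silent, so we may regard all neurons as silent in negative rounds. Let $q(\tau)$ and $u(\tau)$ be the contents of layer $0$ in round $\tau$. By induction on $i$, in round $\tau+i$ layer $i$ holds the values of its nodes on the input $(q(\tau),u(\tau))$. Hence, for every integer $\tau$,
\begin{equation}\label{eq:ring}
q(\tau+T)=F(q(\tau),u(\tau)).
\end{equation}
Let operation $j$ begin in round $\tau-1$, so that $u(\tau)=u_j$. Each earlier operation occupied the neurons of $u$ for $T$ consecutive rounds, and exactly one of those rounds is congruent to $\tau$ modulo $T$. The sequence $\ldots,u(\tau-2T),u(\tau-T)$ is therefore $u_1,\ldots,u_{j-1}$ with zeros interspersed. Zeros do not change the state, so \eqref{eq:ring} gives $q(\tau)=q_{j-1}$. Thus the output is $H(q_{j-1},u_j)$ in round $\tau+D$, which is the last round of operation $j$.
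\end{proof}

\paragraph{Selection.}
The second tool is the folklore method of finding an order statistic one bit at a time.

\begin{lemma}[Selection]\label{lem:select}
Fix positive integers $\mu_1,\ldots,\mu_N$. Given $\ell$-bit numbers $v_1,\ldots,v_N$ and a binary number $p<\sum_j\mu_j$, a threshold circuit with $\ell(N+1)$ gates and depth at most $2\ell$ computes $\sel(M,p)$, where $M$ consists of $\mu_j$ copies of each $v_j$.
\end{lemma}

\begin{proof}
Bit $y_i$ of $y=\sel(M,p)$ is $1$ iff $y\ge2^i+\sum_{i'>i}2^{i'}y_{i'}$. By \eqref{eq:sel}, the following two layers of gates compute it from the higher bits:
\[
g_{i,j}=\Big[v_j\ge 2^i+\sum_{i'>i}2^{i'}y_{i'}\Big],\qquad
y_i=\Big[\sum_j\mu_jg_{i,j}\ge p+1\Big].\qedhere
\]
\end{proof}

\section{Median Approximation}\label{sec:median}
Let $\ell=\lceil\log n\rceil$ and $L=\lfloor\log m\rfloor+1$, so that $m<2^L$. Let $k$ be the least power of two that is at least $2L/\epsilon$. In particular, $k$ is even.

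\subsection{The Streaming Algorithm}
\begin{framed}
\noindent\textbf{State.} An $L$-bit counter $t$, initially $0$, and buffers $B_0,\ldots,B_{L-1}$. Each buffer holds $k$ numbers of $\ell$ bits, initially all $0$.

\smallskip\noindent\textbf{Inserting $x$.} Let $z_{-1}=x$, and let $z_h=\sel(B_h,\lfloor t/2^h\rfloor\bmod k)$ for $0\le h<L$. Then, for every $h$ such that $2^h$ divides $t+1$, replace one copy of $z_h$ in $B_h$ by $z_{h-1}$. Increase $t$ by one.

\smallskip\noindent\textbf{Answer.} Return $\sel(W,\lfloor t/2\rfloor)$, where $W$ contains $2^h$ copies of each entry of each $B_h$.
\end{framed}

The answer is well defined, since $|W|=k(2^L-1)>t$. When a replacement occurs, we say that $B_h$ \emph{evicts} $z_h$ and \emph{receives} $z_{h-1}$. The $s$-th eviction from $B_h$ occurs when $t+1=s2^h$. It removes $\sel(B_h,(s-1)\bmod k)$, and $B_{h+1}$ receives this item exactly when $s$ is even. The top buffer never reaches $s=2$, because $m<2^L$.

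Split the evictions of a buffer into consecutive groups of $k$, called \emph{sweeps}; the last may be incomplete. A sweep evicts the largest entry, then the current second largest, and so on.

\begin{observation}\label{obs:sweep}
Every sweep is non-increasing, and the first sweep of each buffer consists of zeros.
\end{observation}
\begin{proof}
When $z=\sel(B_h,p)$ is evicted, at most $p$ entries exceed $z$. After the replacement at most $p+1$ entries do, so the next item of the sweep, $\sel(B_h,p+1)$, is at most $z$. The first sweep begins with $0$.
\end{proof}

Let $\cS$ be the multiset of the $t$ items inserted so far, where $1\le t\le m$.

\begin{claim}\label{clm:error}
For every $y\ge1$, we have $0\le\cS_{\ge y}-W_{\ge y}\le\epsilon t/2$.
\end{claim}
\begin{proof}
Call a number \emph{large} if it is at least $y$. Let $I_h$ count the large items that $B_h$ has received, with $I_L=0$, and let $N_h$ count those that it holds now. The initial zeros are not large, so $B_h$ has evicted $I_h-N_h$ large items.

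By Observation~\ref{obs:sweep}, the large items of a sweep form a prefix of it. If there are $r$ of them, then $\lfloor r/2\rfloor$ are passed on, since $k$ is even. So $I_h-N_h-2I_{h+1}$ is the number of sweeps of $B_h$ with odd $r$. The first sweep has $r=0$, and there are at most $t/(2^hk)$ other sweeps. Therefore
\[
0\ \le\ 2^hI_h-2^{h+1}I_{h+1}-2^hN_h\ \le\ t/k .
\]
Sum over $0\le h<L$, and use $I_0=\cS_{\ge y}$, $\sum_h2^hN_h=W_{\ge y}$ and $L/k\le\epsilon/2$.
\end{proof}

\begin{claim}\label{clm:answer}
The answer belongs to $\cS$ and has a rank in $[\lceil t/2\rceil-\epsilon t,\lceil t/2\rceil]$.
\end{claim}
\begin{proof}
Let $p=\lfloor t/2\rfloor$ and $y=\sel(W,p)$. By \eqref{eq:sel}, $W_{\ge y}>p\ge W_{\ge y+1}$. Claim~\ref{clm:error} then gives
\[
\cS_{\ge y}\ge p+1\qquad\text{and}\qquad\cS_{\ge y+1}\le p+\epsilon t/2<t ,
\]
where for $y=0$ the first inequality just says $t\ge p+1$. If $y>0$, then $y\in\cS$ because every nonzero buffer entry came from the stream. If $y=0$, then $y\in\cS$ because $\cS_{\ge1}<t$. The ranks of $y$ are the integers from $t-\cS_{\ge y}+1$ to $t-\cS_{\ge y+1}$. The first is at most $t-p=\lceil t/2\rceil$ and the last is at least $\lceil t/2\rceil-\epsilon t$, so one of these ranks lies in the stated interval.
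\end{proof}

\subsection{The Neural Implementation}
\paragraph{Network description.}
By Lemma~\ref{lem:ring}, it is enough to give a circuit for one operation. The state consists of the bits $t_0,\ldots,t_{L-1}$ of $t$, least significant first, and the entries $v_{h,1},\ldots,v_{h,k}$ of each $B_h$. The code consists of a flag $\iota$, which is the OR of all $n$ item neurons, and the $\ell$ bits of $x=z_{-1}$. Bit $i$ of $x$ is the OR of the neurons of the items whose bit $i$ is $1$. A query has code $0$.

\begin{enumerate}
\item[(1)] \textbf{Counting.} The gate $c_h=\iota\wedge t_0\wedge\cdots\wedge t_{h-1}$ equals $1$ iff the operation is an insertion and $2^h$ divides $t+1$. The new counter has bits $t_h\oplus c_h$.

\item[(2)] \textbf{Selecting.} Since $k$ is a power of two, $\lfloor t/2^h\rfloor\bmod k$ is a block of bits of $t$. Compute all the $z_h$ in parallel from the old state, by Lemma~\ref{lem:select} with unit multiplicities.

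\item[(3)] \textbf{Replacing.} Mark the first copy of $z_h$ in each buffer with $c_h=1$, using
\[
e_{h,j}=[v_{h,j}\ge z_h]\wedge[z_h\ge v_{h,j}],\qquad
f_{h,j}=c_h\wedge e_{h,j}\wedge\bigwedge_{i<j}\neg e_{h,i}.
\]
The new entry is $(f_{h,j}\wedge z_{h-1})\vee(\neg f_{h,j}\wedge v_{h,j})$, computed bitwise.

\item[(4)] \textbf{Answering.} Apply Lemma~\ref{lem:select} to all $kL$ new entries, with multiplicity $2^h$ for those of $B_h$. The number $p$ is the new counter without its lowest bit.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
The circuit performs one operation of the streaming algorithm and computes the resulting answer. Code $0$ leaves every state unchanged, and the all-zero state has answer $0$, so Lemma~\ref{lem:ring} applies. The output is correct by Claim~\ref{clm:answer}.

The circuit has size $O(kL\ell)$. Steps (1) and (2) run in parallel, step (3) ends by depth $2\ell+5$, and step (4) ends by depth $D=4\ell+5$. Hence the persistence time is $4\ell+7$, and the number of auxiliary neurons is $O(kL\ell^2)=O(\epsilon^{-1}\log^2m\log^2n)$. Every weight has absolute value at most $\max\{2^{\ell-1},2^{L-1}\}\le\max\{n,m\}$.
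\end{proof}

\paragraph{Longer presentations.}
One may instead let each operation last for any number of rounds that is at least $T$, with an idle round between operations so that repeated items can be told apart. Add a chain $o_1,\ldots,o_{T-1}$, where $o_1$ is the OR of the input neurons and $o_{i+1}$ copies $o_i$. Add also an inhibitory neuron with bias $T$, unit edges from the input neurons and from the chain, and edges of weight $-1$ to the code neurons of layer $0$ and their twins. It fires exactly when none of the previous $T$ rounds was idle. The ring thus sees only the first $T$ rounds of each operation, and the output is correct in the $T$-th.

\section{Linear Sketching}\label{sec:linear}
Here an update is presented by one of $n$ item neurons together with a sign neuron $s$, which fires for a deletion. Let $\bar z\in\mathbb{Z}^n$ be the current frequency vector. The following is \cite[Theorem 3]{HMP20}, with the persistence time reduced from $O(b)$ to a constant.

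\begin{theorem}[Linear Sketch]
For every $A\in\mathbb{Z}^{r\times n}$ and integer $b\ge1$, there is a deterministic SNN with $r(b+1)$ output neurons, $O(rb)$ auxiliary neurons and persistence time $O(1)$ that outputs the sign and absolute value of every entry of $A\bar z$ after each update, provided that these absolute values are below $2^b$.
\end{theorem}
\begin{proof}
We work modulo $2^{b+1}$. When numbers $\alpha,\beta$ and a bit $\gamma$ are added, the carry into position $j$ is the single gate $[\gamma+\sum_{i<j}2^i(\alpha_i+\beta_i)\ge2^j]$. Each bit of the sum is then a parity of three bits, so addition takes $O(b)$ gates and constant depth. Also $(-1)^s\alpha\equiv(\alpha\oplus s)+s$, where $\oplus\, s$ acts on every bit.

For row $i$, the state is the residue $q$ of $(A\bar z)_i$. The code of an update to item $x$ contains $s$ and the residue $\alpha$ of $A_{i,x}$, each bit of which is an OR of item neurons. The new state is $q'=q+(\alpha\oplus s)+s$. The sign of the entry is the top bit $s'$ of $q'$, and its absolute value is $(q'\oplus s')+s'$. Code $0$ preserves the state and the zero state has output $0$, so Lemma~\ref{lem:ring} applies with $G=O(rb)$ and $D=O(1)$.
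\end{proof}

\section{From SNNs Back to Streaming Algorithms}\label{sec:reverse}
A randomized SNN may have random edge weights, and its neurons may fire with a probability that depends on their weighted input. Such a network is simulated in \cite[Theorem 9]{HMP20} through a non-explicit pseudorandom generator for circuits, whose table is not charged to the space of the algorithm. We likewise do not charge for fixed tables. Newman's argument \cite{New91} then applies directly, and needs no polynomial bound on the size or the persistence time.

\begin{theorem}[Simulation]
Let a randomized SNN with $S$ non-input neurons solve a data-stream problem over a universe of size $n$, with failure probability at most $\delta$ on every stream of at most $m$ operations. For every $\eta\in(0,1)$, a non-uniform streaming algorithm solves the problem with failure probability at most $\delta+\eta$ in space $O(S+\log(nm/\eta))$.
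\end{theorem}
\begin{proof}
Let $\omega$ list the edge weights and, for each neuron and round, a uniform number in $[0,1]$ to be compared with the firing probability. Once $\omega$ is fixed, the network is deterministic. An operation is an insertion, a deletion or the query, so there are at most $R=(2n+2)^m$ streams. Draw $K=\lceil\eta^{-2}\ln R\rceil$ independent samples of $\omega$. By Hoeffding's inequality, the probability that more than a $\delta+\eta$ fraction of them fail on a given stream is at most $e^{-2K\eta^2}<1/R$. Hence for some list $\omega_1,\ldots,\omega_K$ this happens on no stream.

Fix such a list. The algorithm stores a uniformly random index $i\le K$, its position in the stream, and the $S$ firing states. These data and the next operation determine the firing states under $\omega_i$ at the end of that operation, and the algorithm reads them from a fixed table. It uses $O(S+\log m+\log K)$ bits.
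\end{proof}

Taking $\eta=1/\mathrm{poly}(n,m)$ gives the space bound $O(S+\log(nm))$ of \cite{HMP20}.

\end{document}
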